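# A Short Proof of Consistency for Functional Multi-Layer Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Rossi and Conan-Guez (2005a) on the consistency of Multi-Layer Perceptrons (MLP) trained on functions observed with noise at random points. The proof is self-contained and relies on the strong law of large numbers for real random variables. We replace uniform convergence by continuous convergence, which allows the input function to be handled as one more parameter. A single elementary lemma then controls both the sampling of each function and the sampling of the population. We obtain the full theorem under weaker hypotheses.

## 1 Introduction

Functional Data Analysis (see Ramsay and Silverman (1997) for an overview) deals with observations that are curves, such as spectra or growth records. Several neural models take such curves as inputs. Some first project them on a basis (see e.g. Rossi and Conan-Guez (2006) and Ferré and Villa (2006)). Others integrate them against trainable weight functions (see e.g. Rossi and Conan-Guez (2005a) and Yao et al. (2021)).

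Training a model of the second kind involves two approximations: only $n$ functions are available, and each is known through finitely many noisy values. The main theorem of Rossi and Conan-Guez (2005a) states that the estimated parameters nevertheless approach the optimal ones almost surely (see also Rossi and Conan-Guez (2005b), and White (1989) for vector inputs). Its proof has four stages and rests on the uniform law of large numbers of Andrews (1987).

In this paper, we show that uniform convergence can be avoided. To follow minimizers, it is enough to know that $f_r(\theta')\to f(\theta)$ when $r\to\infty$ and $\theta'\to\theta$. A classical device of Wald (1949) gives this property for empirical means on any separable parameter space, compact or not. The whole space of input functions can therefore be included in the parameter space. The theorem follows by applying this fact once to each approximation.

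Section 2 recalls the model and section 3 states the theorem. Section 4 compares the argument with earlier ones and section 5 concludes. Complete proofs are given in section 6.

## 2 Functional Multi-Layer Perceptrons

Let $Z$ be a compact subset of $\mathbb R^u$ and $\mu$ a Borel probability measure on $Z$. The space $C(Z,\mathbb R)$ of continuous functions, with the uniform norm, is separable. A parametric functional MLP maps $g\in C(Z,\mathbb R)$ to

$$H(w,g)=U\left(w_0,\int F_1(w_1,x)g(x)\,d\mu(x),\ldots,\int F_k(w_k,x)g(x)\,d\mu(x)\right).$$

The $F_l$ are the weight functions of the first layer, and $U$ represents the rest of the network. The parameter $w=(w_0,\ldots,w_k)$ ranges over $W=W_0\times\cdots\times W_k$, whose distance is denoted $d$.

## 3 Consistency of Functional MLP learning

### 3.1 Probabilistic framework

We keep the labels that Rossi and Conan-Guez (2005a) give to the hypotheses.

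**Functional data** (hypothesis $H_b$). The examples $(G^i,T^i)_{i\ge1}$ are i.i.d. with values in $C(Z,\mathbb R)\times\mathbb R^o$.

**Parametric model** (hypothesis $H_c$).

1. Each $W_l$ is a nonempty compact subset of $\mathbb R^{v_l}$.
2. Each $F_l:W_l\times Z\to\mathbb R$ is continuous in $w_l$ and measurable in $x$, and $|F_l(w_l,x)|\le d_l(x)$ for some $d_l\in L^1(\mu)$.
3. $U:W_0\times\mathbb R^k\to\mathbb R^o$ is continuous.

**Optimal model** (hypothesis $H_d$). The cost $c:\mathbb R^o\times\mathbb R^o\to[0,\infty)$ is continuous. For all $w,g,t$ we have $c(t,H(w,g))\le c_{\max}(t)$, where $E(c_{\max}(T^1))<\infty$.

The theoretical and empirical errors are

$$\lambda(w)=E\big(c(T^1,H(w,G^1))\big),\qquad \widehat\lambda_n(w)=\frac1n\sum_{i=1}^n c(T^i,H(w,G^i)),$$

and $W^*$ is the set of minimizers of $\lambda$.

**Function observations** (hypothesis $H_e$). For each $i$:

1. The pairs $(X^i_j,\mathcal E^i_j)_{j\ge1}$ are i.i.d. with values in $Z\times\mathbb R$.
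2. $X^i_1$ has law $\mu$.
3. $\mathcal E^i_1$ is integrable, centered and independent of $X^i_1$.

We observe $G^i(X^i_j)+\mathcal E^i_j$ for $j\le m^i$. With $r$ observations, the $l$-th integral is estimated by

$$M^i_{l,r}(w_l)=\frac1r\sum_{j=1}^rF_l(w_l,X^i_j)\big(G^i(X^i_j)+\mathcal E^i_j\big).$$

We write $m=(m^1,\ldots,m^n)$, and $m\to\infty$ means $\min_i m^i\to\infty$. The estimator $w_n^m$ is any minimizer on $W$ of the continuous function

$$\lambda_n^m(w)=\frac1n\sum_{i=1}^n c\Big(T^i,U\big(w_0,M^i_{1,m^i}(w_1),\ldots,M^i_{k,m^i}(w_k)\big)\Big).$$

### 3.2 Consistency

**Theorem 1.** *Assume $H_b$, $H_c$, $H_d$ and $H_e$. Then $W^*$ is nonempty and, almost surely, for every choice of the minimizers $w_n^m$,*

$$\lim_{n\to\infty}\ \limsup_{m\to\infty}\ d(w_n^m,W^*)=0 .$$

### 3.3 Discussion

Theorem 1 contains the original result. That result also requires $U$ to be bounded and uniformly continuous, $d_l$ to be in $L^p(\mu)$, and the noise to be in $L^q$, with $p$ and $q$ conjugate. None of this is needed here. As in the original, the observation points and the noise may depend on the examples. Two points of formulation deserve a comment. In both illustrations, $k=o=1$, $W_0=[-1,1]$, $W_1$ is a single point and $c(t,s)=(t-s)^2$.

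- The original statement is written $\lim_n\lim_m$. Its proof uses this notation in the following sense: for each $\epsilon>0$ and all large $n$, the quantity is below $\epsilon$ for all large $m$. This is exactly Theorem 1. The inner limit itself need not exist. Take $U(w_0,z)=\max(w_0,-2w_0)$ and let the $T^i$ be fair signs, so that $W^*=\{0\}$. Their mean $\tau_n$ is almost surely positive infinitely often. For such $n$, both $\tau_n$ and $-\tau_n/2$ minimize every $\lambda_n^m$, and $w_n^m$ may alternate between them.

- The identical distribution of the noise in $H_e$ (1) is implicit in the original hypotheses and explicit in the original proof. It cannot simply be dropped. Take $G^i=0$, $T^i=0$, $F_1=1$, $U(w_0,z)=w_0+\min(|z|,1)$ and $\mathcal E^i_j=\pm3^j$ with independent fair signs. Then $|M^i_{1,r}|\ge1$, so $w_n^m=-1$, whereas $W^*=\{0\}$.

Rossi and Conan-Guez (2005a) point out that the sequential limit is a limitation. Our argument removes it under an additional hypothesis ($H_f$):

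1. The complete records $\big(G^i,T^i,(X^i_j,\mathcal E^i_j)_{j\geq 1}\big)$, $i\ge1$, are i.i.d.
2. $c(t,U(w_0,z))\le c_{\max}(t)$ for all $t$, $w_0$ and $z$.

**Corollary 2.** *If $H_f$ also holds, then almost surely $d(w_n^m,W^*)\to0$ when $n$ and $\min_{i\le n}m^i$ tend to infinity together, at arbitrary rates.*

## 4 Alternative proofs

The proof of Rossi and Conan-Guez (2005a) proceeds as follows.

1. A uniform strong law on compact sets is derived by checking the assumptions of Andrews' theorem.
2. This law handles one input function at a time, so a separate approximation argument extends it to all of $C(Z,\mathbb R)$.
3. Uniform continuity of $U$ transfers the resulting estimates to $\lambda_n^m$.
4. A lemma on doubly indexed sequences gives the convergence of the minimizers.

Quoting another uniform law, such as that of Jennrich (1969), would shorten the first stage only. In our proof, a direct argument of a few lines replaces the first stage and also covers the second. The third becomes a composition of limits. The fourth becomes a one-line inequality, used once for $m$ and once for $n$.

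The tools are not new. Taking infima over small balls is due to Wald (1949), and Chafaï and Concordet (2007) also use it to avoid uniform laws. Lemma 3 below is the continuous case of the epigraphical strong law (see Artstein and Wets (1995), Hess (1996) and Royset and Wets (2020)). Continuous convergence and its effect on minimizers are standard (see Rockafellar and Wets (1998)). The use of the separability of $C(Z,\mathbb R)$ to obtain a null set that does not depend on $g$ comes from the original proof. Our contribution is to apply Wald's device on the noncompact space $W_l\times C(Z,\mathbb R)$ and to pass to the two limits at the level of minimizers, so that no uniform estimate is needed for Theorem 1.

## 5 Conclusion

We have derived the consistency of functional MLP learning from one lemma, applied once to the observation points and once to the examples. Beyond elementary topology, the argument needs only Kolmogorov's strong law and dominated convergence. It also shows that continuity of the numerical layers and first moments for the weight functions and the noise are sufficient.

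## 6 Proofs

Real functions $f_r$ on a metric space $\Theta$ *converge continuously* to $f$ if, for every $\theta\in\Theta$,

$$f_r(\theta')\to f(\theta)\quad\text{as } r\to\infty \text{ and } \theta'\to\theta \text{ jointly}$$

(the value $\theta'=\theta$ is allowed). The same definition applies with the index $m$.

**Lemma 3.** *Let $\Theta$ be a separable metric space and $(Y_j)_{j\ge1}$ an i.i.d. sequence in a measurable space. Let $f(\theta,y)$ be real valued, continuous in $\theta$ and measurable in $y$. Assume that on each ball of $\Theta$, $|f(\cdot,Y_1)|$ is bounded by an integrable random variable. Then, almost surely, $\frac1r\sum_{j=1}^rf(\cdot,Y_j)$ converges continuously to $E(f(\cdot,Y_1))$.*

**Proof of lemma 3.** Let $D$ be a countable dense subset of $\Theta$, and $\mathcal B$ the countable family of open balls with center in $D$ and rational radius. For $B\in\mathcal B$, put $f_B(y)=\inf_{\theta\in B}f(\theta,y)$. By continuity, this is an infimum over $B\cap D$. Hence $f_B$ is measurable, and $f_B(Y_1)$ is integrable by hypothesis. By the strong law of large numbers, outside one null set,

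$$\frac1r\sum_{j=1}^rf_B(Y_j)\to E(f_B(Y_1))\quad\text{for all }B\in\mathcal B.$$

Fix an outcome outside this set and any $\theta\in\Theta$. If $\theta\in B\in\mathcal B$, then $f(\theta',\cdot)\ge f_B$ for $\theta'$ near $\theta$, so

$$\liminf_{r\to\infty,\ \theta'\to\theta}\ \frac1r\sum_{j=1}^rf(\theta',Y_j)\ \ge\ E(f_B(Y_1)).$$

Let $B$ run through balls of $\mathcal B$ that contain $\theta$ and whose radii tend to $0$. By continuity and dominated convergence, the right-hand side tends to $E(f(\theta,Y_1))$. The same argument applied to $-f$ gives the matching upper bound. ∎

**Proof of theorem 1.**

**Part 1: observation points.** Fix $i$ and $l$. We apply lemma 3 with

$$\Theta=W_l\times C(Z,\mathbb R),\qquad Y_j=(X^i_j,\mathcal E^i_j),\qquad f\big((w_l,g),(x,e)\big)=F_l(w_l,x)\,(g(x)+e).$$

This function is continuous in $(w_l,g)$ and measurable in $(x,e)$. On a ball of $\Theta$, $\|g\|_\infty$ is at most some $R$. Thus $|f(\cdot,Y_1)|\le d_l(X^i_1)(R+|\mathcal E^i_1|)$, which is integrable by independence. Since the noise is centered and independent of $X^i_1$, the expectation of $f((w_l,g),Y_1)$ is $\int F_l(w_l,x)g(x)\,d\mu(x)$.

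The null set in lemma 3 does not depend on $g$, so we may take for $g$ the realized value of $G^i$. Therefore, almost surely, for all $i$ and $l$, $M^i_{l,r}$ converges continuously to $w_l\mapsto\int F_l(w_l,x)G^i(x)\,d\mu(x)$. As $U$ and $c$ are continuous, almost surely,

$$\text{for every } n,\quad \lambda_n^m\to\widehat\lambda_n\ \text{ continuously on $W$ as } m\to\infty. \tag{1}$$

**Part 2: examples.** We apply lemma 3 with

$$\Theta=W,\qquad Y_i=(G^i,T^i),\qquad f(w,(g,t))=c(t,H(w,g)).$$

The integral $\int F_l(w_l,x)g(x)\,d\mu(x)$ is continuous in $w_l$ by dominated convergence. It is continuous in $g$ because it is a linear form of norm at most $\int d_l\,d\mu$. Hence $f$ is continuous in $w$, and continuous, thus measurable, in $(g,t)$. The integrable bound is given by $H_d$. Therefore, almost surely,

$$\widehat\lambda_n\to\lambda\ \text{ continuously on $W$ as } n\to\infty. \tag{2}$$

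The same bound shows that $\lambda$ is continuous, so $W^*$ is nonempty.

**Part 3: minimizers.** Continuous convergence carries minimizers to minimizers. Indeed, suppose that $f_r\to f$ continuously on $W$, that $v_r$ minimizes $f_r$, and that $v_r\to v$ along a sequence of indices tending to infinity. Along that sequence,

$$f(v)=\lim f_r(v_r)\le\lim f_r(w)=f(w)\quad\text{for all }w\in W. \tag{3}$$

Fix an outcome for which (1) and (2) hold, and put $\delta_n=\limsup_m d(w_n^m,W^*)$. For each $n$, compactness of $W$ gives a sequence of indices $m\to\infty$ along which $d(w_n^m,W^*)\to\delta_n$ and $w_n^m$ converges to some $\widehat w_n$. Thus $\delta_n=d(\widehat w_n,W^*)$.

By (1) and (3), $\widehat w_n$ minimizes $\widehat\lambda_n$. By (2) and (3), every accumulation point of $(\widehat w_n)$ then lies in $W^*$. As $W$ is compact, $\delta_n\to0$. ∎

**Proof of corollary 2.** Let $\ell^i_r(w)$ be the $i$-th summand of $\lambda_n^m(w)$ when $m^i=r$, and let $\ell^i(w)=c(T^i,H(w,G^i))$. Put

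$$\Delta^i_R=\sup_{r\ge R}\ \sup_{w\in W}|\ell^i_r(w)-\ell^i(w)|.$$

By continuity in $w$, this supremum can be taken over a countable set. By $H_f$, the $(\Delta^i_R)_{i\ge1}$ are thus i.i.d. random variables, with $\Delta^i_R\le c_{\max}(T^i)$.

By (1) with $n=1$, almost surely $\ell^1_r-\ell^1\to0$ continuously, hence uniformly on the compact set $W$. Dominated convergence gives $E(\Delta^1_R)\to0$ as $R\to\infty$. Whenever $\min_{i\le n}m^i\ge R$,

$$\sup_{w\in W}|\lambda_n^m(w)-\widehat\lambda_n(w)|\le\frac1n\sum_{i=1}^n\Delta^i_R .$$

Almost surely, for every $R$, the right-hand side tends to $E(\Delta^1_R)$. The left-hand side therefore tends to $0$ when $n$ and $m$ tend to infinity together. By (2), $\lambda_n^m\to\lambda$ continuously in this joint limit. Inequality (3) and compactness of $W$ give the conclusion. ∎
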